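# Plan and Defer: Optimizing Query Age of Information for Arbitrary Query Processes, Within a Constant Number of Mean Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the Pull-or-Wait (PoW) problem, in which a destination requests updates over a random-delay channel so that its information is fresh when queries arrive. We assume a linear age penalty and i.i.d. positive delays with finite mean $\mu$. For an arbitrary query process independent of the channel, we show that the optimal query age of information (QAoI) lies between $L^*-16\mu$ and $L^*+2\mu$, where $L^*$ is the value of a lot-sizing problem with no channel state. Following an optimal lot-sizing plan, and deferring requests while the channel is busy, is optimal within $18\mu$ and within a factor of two. For stationary queries with a stochastic intensity and delays with finite second moment, we then quantify the gain over the Update-or-Wait (UoW) problem: (i) as long stalls of the channel become rare and ordinary delays negligible, the ratio of the two optimal ages converges to the Hellinger affinity between the query intensity and its forecast; and (ii) on every such channel, pulling lowers the age by a factor of at most $15e^{I}$, where $I$ is the relative entropy per query with respect to a Poisson process. The last bound is tight up to its constant.

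**Index Terms**—Age of information, query age of information, pull-based communication, lot sizing, update or wait

## I. Introduction

The age of information (AoI) at a destination is the time since its newest update was generated [1]. In the *Update-or-Wait* (UoW) problem [2], a source times its transmissions over a random-delay channel to minimize the time average of the AoI. Many applications read their data only at certain query instants, and for them the relevant metric is the AoI at those instants, the QAoI [3].

Ildiz, Yavascan, Uysal and Kartal [4] introduced the *Pull-or-Wait* (PoW) problem, in which the destination times its requests to minimize the QAoI. They solved two cases. Under Poisson queries, PoW coincides with UoW. Under periodic queries whose period exceeds four times the largest possible delay, each query can be treated separately. They left general query processes open. The difficulty is that a request made for one query may block the channel for many later ones, as the next example shows.

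*Example 1: A link delivers a packet in 1 ms, except that with probability $10^{-6}$ it takes 1000 s. The mean delay is about 2 ms, yet the optimal time average age is about 1 s. Suppose that there is one query per second. The solution in [4] would need a period above 4000 s. Here a single stall spoils a thousand queries, and each request adds about 0.5 s in expectation to the total age of later queries. This harm acts like the setup cost of a production run. Treating it as one shows that the optimal QAoI is between 0.46 s and 0.6 s (Corollary 1).*

We address the two questions raised in [4]: how should the destination pull under a general query process, and when is pulling much better than pushing? For a linear penalty and i.i.d. delays with mean $\mu$, our contributions are as follows.

- We determine the optimal QAoI within $18\mu$ for every query process independent of the channel, through a lot-sizing problem (Theorem 1). The constant does not depend on the delay law, the query process, the side information about queries, or a transmission budget.
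- For periodic queries with any period $T$ and delays with finite second moment, we give a closed form with error $O(\mu+\sqrt{\mu T})$ (Corollary 1).
- For stationary queries with an intensity, we find the exact ratio of the PoW and UoW optima in the limit of rare stalls (Theorem 2).
- For the same queries and every delay law with finite second moment, we show that each bit of predictability per query buys at most a factor of two in age, up to a universal constant. This exponent is sharp (Theorem 3).

Section II reviews related work and Section III gives the model. Section IV develops the reduction to lot sizing. Section V compares PoW with UoW, Section VI evaluates examples, and Section VII concludes.

## II. Related Work

QAoI has mostly been optimized in slotted models, through Markov decision processes, linear programming relaxations and Whittle indices [3], [5], [6]. See [7] for a recent survey. Freshness under an externally given update cost is studied in [8], [9]. In our problem no such cost is given. It arises from blocking, and it depends on the forecast of future queries.

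The lot-sizing model is due to Wagner and Whitin [10]. Our rounding step is systematic sampling [11], which is also used to round inventory linear programs [12]. Square-root spacing rules are classical in checkpointing [13], [14], and the proof of Theorem 2 uses the same local tradeoff.

The closest works are [2] and [4]. Proposition 1 extends the mean-age formula of [2] from time averages to individual instants. The inequality that the optimal QAoI is at most the optimal time average age is proved for periodic queries in [4] and studied further in [15]. To our knowledge, no earlier result approximates the PoW optimum uniformly over query processes, or bounds the gain of pulling in terms of query predictability.

## III. System Model and Problem Definition

Update $j\ge1$ is requested and generated at time $R_j$ and delivered at $D_j=R_j+Y_j$. A request needs an idle channel, so $R_{j+1}\ge D_j$. We set $R_0=D_0=0$ and allow $R_j=\infty$. The age is
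$$\Delta(t)=t-\max\{R_j: D_j\le t\}.$$

The delays are i.i.d. and positive. Throughout, $Y$ denotes an independent copy of a delay, and
$$\mu=EY<\infty,\qquad \sigma=(EY^2)^{1/2}\le\infty,\qquad \varphi(u)=u\Pr(Y>u)\mathbf 1\{u\ge0\}.$$

Queries arrive at times $0<Q_1<Q_2<\cdots$, with finitely many in expectation in each bounded interval. They are adapted to a right-continuous filtration $(\mathcal G_t)$, which represents what the destination knows about them. It may contain only past queries, or forecasts, or the entire schedule. We write $\omega$ for the outcome of the queries and this information. The outcome $\omega$, the delays, and a seed $\xi$ uniform on $(0,1)$ are independent. The symbol $E_\omega$ denotes expectation with $\omega$ held fixed.

A *policy* $\pi$ is a sequence of request times such that
$$\{R_j\le t\}\in\mathcal G_t\otimes\sigma(\xi,Y_1,\dots,Y_{j-1}).$$
Unlike [4], we put no upper limit on delays or waiting times. For a nonnegative process $f$, define its query average
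$$\langle f\rangle=\limsup_{H\to\infty}\frac{E\sum_{Q_k\le H}f(Q_k)}{E\,\#\{k:Q_k\le H\}}.$$
The **PoW problem** is $h_{opt}=\inf_\pi h(\pi)$, where $h(\pi)=\langle\Delta\rangle$. Theorem 1 also holds, with the same proof, for the average over the first $n$ queries used in [4].

*UoW Problem:* Let $g_{opt}$ be the optimal time average age, and let $\sigma<\infty$. By [2, Theorem 4], $g_{opt}=\mu+\beta$, where $\beta>0$ solves $E\max(\beta,Y)^2=2\beta E\max(\beta,Y)$. Equivalently, $\beta^2=E[((Y-\beta)^+)^2]$. The right side lies between $\sigma^2-2\beta\mu$ and $\sigma^2$, so
$$\sigma\le g_{opt}\le\sigma+\mu. \tag{1}$$

## IV. Problem Formulation and Analysis

### A. The Lot-Sizing Problem

**Definition 1.** A *plan* $S$ is a sequence $0=S_0\le S_1\le\cdots$ in $[0,\infty]$ with $S_i\to\infty$ and $\{S_i\le t\}\in\mathcal G_t\otimes\sigma(\xi)$. For $v\ge0$, let
$$B_S(v)=v-\max\{S_i:S_i\le v\},\qquad c_S(v)=B_S(v)+\sum_{i\ge1}\varphi(v-S_i).$$
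Both are zero for $v<0$. The cost of the plan is $L(S)=\langle c_S(\,\cdot-Y)\rangle$, and $L^*=\inf_S L(S)$.

This is a lot-sizing problem. Each query creates a demand at time $Q_k-Y$. The demand is served by the latest order $S_i$ and pays unit holding cost per unit time. An order at time $r$ pays the setup cost
$$E\Big[\sum_k\varphi(Q_k-Y-r)\,\Big|\,\mathcal G_r\Big].$$
There is no busy state and no feedback. When the queries are known in advance, this is the shortest path problem of [10] in continuous time.

**Definition 2.** The *deferred policy* $\pi_S$ of a plan $S$ sets
$$R_{j+1}=\max\big(D_j,\ \min\{S_i:S_i>R_j\}\big).$$

Thus all plan points that fall in one busy period are merged into a single request at its end.

**Theorem 1.** *For every query process and delay law in the model of Section III,*
$$\max\{L^*-16\mu,\ \mu+L^*/2\}\ \le\ h_{opt}\ \le\ L^*+2\mu .$$
*If $L(S)\le L^*+\epsilon$, then $h(\pi_S)\le\min\{h_{opt}+18\mu,\ 2h_{opt}\}+\epsilon$. The same statements hold when policies and plans are subject to the same upper limits on the expected number of requests up to each time.*

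An error of order $\mu$ cannot be avoided. For constant delay and period $T>\mu$, we have $L^*=0$ and $h_{opt}=\mu$. The next two subsections prove the theorem by comparing plans and policies at every instant.

### B. From Plans to Policies

For a policy, let $B(v)=v-\max\{R_j:R_j\le v\}$ be the time since the last *request*, with $B(v)=0$ for $v<0$.

**Proposition 1.** *For every policy, $\omega$ and $t\ge 0$,*
$$E_\omega\Delta(t)=E\min(Y,t)+E_\omega B(t-Y).$$
*Hence $h(\pi)=\mu+\langle B(\,\cdot-Y)\rangle$.*

**Proof.** Let $R^+(s)$ be the first request strictly after $s$. Then $\Delta(t)$ is the measure of the set of $s\in[0,t]$ for which the update requested at $R^+(s)$ has not arrived by $t$.

With $\omega$ fixed, both $R_j$ and the event $\{R_{j-1}\le s<R_j\}$ are independent of $Y_j$. So the delay of that update can be replaced by $Y$:
$$E_\omega\Delta(t)=E_\omega\int_0^t\mathbf 1\{R^+(s)>t-Y\}\,ds .$$
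If $Y>t$, the integral equals $t$. Otherwise the indicator is one exactly when $s$ is at least the last request time in $[0,t-Y]$, and the integral equals $Y+B(t-Y)$. The formula for $h(\pi)$ follows because $E\min(Y,t)\to\mu$. ∎

**Proposition 2.** *Under $\pi_S$, $E_\omega B(v)\le E_\omega c_S(v)+\mu$ for all $\omega$ and $v$. By any time, $\pi_S$ makes no more requests than $S$ has points $S_i$, $i\ge1$.*

**Proof.** Let $s_j$ be the latest plan point not after $R_j$. For $j\ge1$ we have $R_{j-1}<s_j\le R_j$, which proves the second claim.

If the channel is idle at $v$, no plan point is pending, so $B(v)\le B_S(v)$. If update $j$ is in service at $v$, then $B(v)=v-R_j$. Since $Y_j$ is independent of $R_j$,
$$E_\omega B(v)\le E_\omega B_S(v)+E_\omega\sum_{j\ge1}\varphi(v-R_j).$$
For $0\le a\le a'$ we have $\varphi(a)\le\varphi(a')+E[Y;\,a<Y\le a']$. Apply this with $a=v-R_j$ and $a'=v-s_j$ to each $R_j\le v$. The points $s_j$ are distinct and the intervals $(v-R_j,v-s_j]$ are disjoint. Therefore the sum is at most $\sum_{i\ge1}\varphi(v-S_i)+\mu$. ∎

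### C. From Policies to Plans

Let $\nu$ be a locally finite measure on $[0,\infty)$, and fix $v\ge0$. Let $\nu_v$ be the image of $\nu|_{[0,v]}$ under $r\mapsto v-r$. Define
$$N(x)=\nu_v[0,x],\qquad b(x)=\int_{(x,\infty)}\Pr(Y>u)\,\nu_v(du),$$
and three functionals, whose dependence on $v$ is suppressed:
$$A(\nu)=\int_0^v(1-N)^+dx,\qquad W(\nu)=\int_0^v b\,dx=\int\varphi\,d\nu_v,$$
$$M(\nu)=\int_0^v\max(1-N,\,b)\,dx.$$
We call a measure depending on $\omega$ *adapted* if $\nu[0,t]$ is $\mathcal G_t$-measurable for all $t$.

**Lemma 1.** *Mark some of the requests $R_j$, $j\ge1$, of a policy, deciding on $R_j$ from $R_1,\dots,R_j$ alone. Let $\nu(\cdot)=E_\omega\#\{\text{marked requests in }\cdot\}$. Let $B'(v)$ be the time since the last marked request, or $v$ if there is none. Then $\nu$ is adapted and $E_\omega B'(v)\ge M(\nu)$.*

**Proof.** The measure is locally finite because it is bounded by the renewal function of the delays plus one. It is adapted by Fubini's theorem.

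Let $0\le x<v$. With $\omega$ fixed, a marked request falls in $[v-x,v]$ with probability at most $N(x)$. Also, the events
$$\{R_j\text{ is marked},\ R_j<v-x,\ D_j>v\},\qquad j\ge1,$$
are disjoint, have total probability $b(x)$, and each imply $B'(v)>x$. So $B'(v)>x$ has probability at least $\max(1-N(x),b(x))$. Integrate over $x$. ∎

**Lemma 2.** *Let $\nu$ be adapted and let $\tau(s)=\inf\{t\ge0:\nu[0,t]\ge s\}$. Then $S_i=\tau(i-1+\xi)$, $i\ge1$, is a plan with mean measure $\nu$. It satisfies $E_\omega B_S(v)=A(\nu)$ and $E_\omega c_S(v)=A(\nu)+W(\nu)$.*

**Proof.** We have $\{S_i\le t\}=\{\nu[0,t]\ge i-1+\xi\}$, so $S$ is a plan. The number of its points in an interval $J$ equals the number of points of $\xi+\mathbb Z$ in an interval of length $\nu(J)$. This number has mean $\nu(J)$ and is zero with probability $(1-\nu(J))^+$. ∎

A policy thus pays at least the maximum of two terms, while the sampled plan pays their sum. This gives a factor of two at once. To obtain an additive error we must change the measure.

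**Proposition 3.** *Let $\nu$ be adapted, and suppose that $\nu[t,t+8\mu)\le1$ for all real $t$. Then there is an adapted measure $\nu'$ with $\nu'[0,t]\le\nu[0,t]$ for all $t$ such that, simultaneously for all $v$,*
$$A(\nu')+W(\nu')\le M(\nu)+9\mu .$$

**Proof.** We remove a little mass where requests are dense, and release part of it later on all the time scales of the delay. The removal lowers $W$ and the release lowers $A$. Together these gains pay for the overlap of the two terms, up to a constant times $\mu$. The details are in Appendix A. ∎

**Proof of Theorem 1.** Propositions 1 and 2 give $h(\pi_S)\le L(S)+2\mu$.

Conversely, fix a policy $\pi$. Mark all its requests and apply Lemmas 1 and 2. Since $A+W\le2M$, we obtain a plan with $E_\omega c_S(v)\le2E_\omega B(v)$. By Proposition 1, $L^*\le2(h(\pi)-\mu)$.

Next, mark $R_1$ and each later request that comes at least $8\mu$ after the previous marked one. Then $B'\le B+8\mu$, and the mean measure $\nu$ of the marked requests satisfies the hypothesis of Proposition 3. Apply Lemma 2 to $\nu'$. For all $\omega$ and $v$, the resulting plan has
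$$E_\omega c_S(v)\le M(\nu)+9\mu\le E_\omega B(v)+17\mu .$$
Hence $L^*\le h(\pi)+16\mu$.

The bounds on $h(\pi_S)$ follow by combining these three inequalities. None of the constructions increases the expected number of requests up to any time. ∎

### D. Periodic Sequence of Queries

**Corollary 1.** *Let $Q_k=kT$ for any $T>0$, let $\sigma<\infty$, and define*
$$\Psi=\min_{m\in\{1,2,\dots\}}\Big[\frac{(m-1)T}{2}+\frac{\sigma^2}{2mT}\Big].$$
*Then $\Psi-17\mu\le h_{opt}\le\Psi+3\mu+2\sqrt{\mu T}$.*

**Proof.** The upper bound comes from planning one request shortly before every $m$-th query. The details are in Appendix B. ∎

In particular, $h_{opt}/\Psi\to1$ when $T/\sigma$ is fixed and $\mu/\sigma\to0$.

## V. How Much PoW Gains over UoW

Since $h_{opt}\ge\mu$, (1) shows that a large gain requires $\sigma\gg\mu$. We now determine what it requires of the queries.

**Assumption 1.** The queries and the filtration extend to all real times and are jointly stationary under a measurable shift. The queries have a stationary predictable intensity $\lambda(t)$ with mean $\Lambda\in(0,\infty)$. That is [16], for every nonnegative predictable $f$,
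$$E\sum_kf(Q_k)=E\int_0^\infty f(t)\lambda(t)\,dt.$$

This covers stationary renewal queries with a density and a finite mean spacing, as well as Markov-modulated queries. A right-continuous adapted process delayed by a positive time is predictable. So the identity applies to $E_\omega B(t-y)$ and $E_\omega B_S(t-y)$ for $y>0$, and to their mixtures over $y$.

### A. The Exact Gain under Rare Stalls

Fix a positive random variable $Z$ with $EZ^2<\infty$. Let the delay be distributed as $Z$ with probability $p$, and equal to $\varepsilon_p$ otherwise, where $0<\varepsilon_p=o(\sqrt p)$. Define the *forecast intensity*
$$\tilde\lambda(t)=\frac{2}{EZ^2}\int_0^\infty u\Pr(Z>u)\,E[\lambda(t+u)\mid\mathcal G_t]\,du .$$
It averages the predicted query rate, weighted by the harm that a stall starting at $t$ would do. Its mean is $\Lambda$.

**Theorem 2.** *Under Assumption 1, for these delay laws,*
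$$\lim_{p\to0}\frac{h_{opt}}{g_{opt}}=\rho:=\frac{E\sqrt{\lambda(0)\tilde\lambda(0)}}{\Lambda}
=1-\frac{E\big(\sqrt{\lambda(0)}-\sqrt{\tilde\lambda(0)}\big)^2}{2\Lambda}.$$

**Proof.** Here $\mu=o(\sqrt p)$ and $\sigma\sim\sqrt{pEZ^2}$. By Theorem 1 and (1), it suffices to show that $L^*/\sigma\to\rho$. This is done in Appendix C. ∎

The plans used in the proof space their requests approximately $\sigma\sqrt{\tilde\lambda(t)/\lambda(t)}$ apart. So the destination should pull when queries are more likely now than during a possible stall.

### B. Each Bit of Predictability Buys at Most a Factor of Two

Define
$$I=E\Big[\frac{\lambda(0)}{\Lambda}\ln\frac{\lambda(0)}{\Lambda}\Big].$$
This is the relative entropy per query, in nats, with respect to a Poisson process of the same rate. For renewal queries without side information, $I=1+\ln EX-\mathsf h(X)$, where $\mathsf h(X)$ is the differential entropy of the spacing $X$.

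**Theorem 3.** *Under Assumption 1, for every delay law with $\sigma<\infty$,*
$$h_{opt}\ \ge\ \mu+\frac{\sigma e^{-I}}{15}\ \ge\ \frac{e^{-I}}{15}\,g_{opt}.$$
*For each finite $I\ge\ln2$, the supremum of $g_{opt}/h_{opt}$ over such systems with relative entropy $I$ lies between $e^{I}$ and $15e^{I}$.*

**Proof.** We show that no policy can keep $E_\omega B(v)\le x$ for more than a fraction $5.5x/\sigma$ of the time. An entropy inequality then limits how well the queries can concentrate on those times. The details are in Appendix D. ∎

## VI. Numerical Examples

The following values are evaluations of Theorem 2.

*Jittered periodic queries.* Take renewal queries whose spacing $X$ has density $f$, so that $\lambda$ is the hazard rate. If the stall length $Z$ is scaled to infinity, then $\tilde\lambda\to\Lambda$ in $L^1$ by the ergodic theorem. Hence
$$\rho\to\frac{1}{\sqrt{EX}}\int_0^\infty\sqrt{f(x)\Pr(X>x)}\,dx .$$
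For $X$ uniform on $[T-w,T+w]$, this equals $\frac23\sqrt{2w/T}$. With a jitter of $\pm5\%$, the QAoI is about $21\%$ of the optimal time average age.

*On-off queries.* Let an observed two-state Markov chain switch a Poisson stream on and off. Suppose that it is on for a fraction $q$ of the time and that its two transition rates sum to $\gamma$. If $Z$ is exponential with unit mean, then
$$\rho=\sqrt{q+(1-q)(1+\gamma)^{-2}} .$$
Fast switching gives $\rho\approx\sqrt q$. Slow switching gives almost no gain, even for small $q$, because a stall then harms the same burst that the request was meant to serve.

## VII. Conclusions and Future Directions

For a linear penalty and i.i.d. delays, the PoW problem under an arbitrary query process is a lot-sizing problem up to a constant number of mean delays. For stationary queries with an intensity, the gain over UoW is given by a Hellinger affinity in the limit of rare stalls, and is at most exponential in the information per query.

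The reduction is not exact, and we have not optimized its constants. When the optimum is itself of order $\mu$, the factor of two is the more useful guarantee. Nonlinear penalties and delays with memory remain open.

## Appendix A: Proof of Proposition 3

Fix $\omega$ and put $\delta=4\mu$. Let $\tau$ be as in Lemma 2, so that $\nu$ is the image of Lebesgue measure on $\{s>0:\tau(s)<\infty\}$ under $\tau$.

*Step 1: Removing mass.* For $s>1$ with $\tau(s)<\infty$, let $d(s)=\tau(s)-\tau(s-1)$. Then $d(s)\ge2\delta$. Otherwise, for $t$ slightly below $\tau(s-1)$, the interval $[t,t+8\mu)$ would contain $\tau(s)$ and have mass greater than $s-(s-1)=1$.

Put $f(s)=\delta/d(s)\le1/2$ for these $s$, and $f(s)=0$ otherwise. Let $\theta\le\nu$ be the image of $f(s)\,ds$ under $\tau$. We need two properties of $\theta$. The first is
$$A(\nu-\theta)\le A(\nu)+\delta. \tag{2}$$

For $z\in(0,1)$, let $\nu^z$ put unit mass at each point $\tau(z+i)$, $i\ge0$. Let $\hat\nu^z$ put mass $1-f(z+i)$ there instead. Suppose that the last of these points in $[0,v]$ is $\tau(s)$ with $s>1$. Any two consecutive masses of $\hat\nu^z$ sum to at least one, so
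$$A(\hat\nu^z)=v-\tau(s)+f(s)d(s)=A(\nu^z)+\delta .$$
In all other cases $A(\hat\nu^z)=A(\nu^z)$. Now $\nu-\theta=\int_0^1\hat\nu^z\,dz$, the functional $A$ is convex, and $\int_0^1A(\nu^z)\,dz=A(\nu)$ by Lemma 2. This proves (2).

The second property is that every bounded interval $J$ with $n=\nu(J)>1$ satisfies
$$\theta(J)\ge\delta\,(n-1)^2/|J| . \tag{3}$$
Indeed, $\tau^{-1}(J)$ is an interval with endpoints $s_1$ and $s_2=s_1+n$, and
$$\int_{s_1+1}^{s_2}d(s)\,ds=\int_{s_2-1}^{s_2}\tau(s)\,ds-\int_{s_1}^{s_1+1}\tau(s)\,ds\le|J|.$$
The Cauchy–Schwarz inequality gives $\int_{s_1+1}^{s_2}ds/d(s)\ge(n-1)^2/|J|$, which is (3).

*Step 2: Releasing mass.* Define a measure $\Gamma$ on $(0,\infty)$ by $\int F\,d\Gamma=E\sum_{k\ge0}F(2^{-k}Y)$. Then
$$\int\ell\,\Gamma(d\ell)=2\mu,\qquad \Gamma\{\ell:\ \ell/2\le u<\ell\}=\Pr(Y>u)\quad(u>0). \tag{4}$$
Set
$$\eta_\ell(t)=\frac{\min\{1,\theta(t-\ell,t]\}}{2\ell},\qquad
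\eta(t)=\int\eta_\ell(t)\,\frac{\ell\,\Gamma(d\ell)}{2\mu},$$
$$\nu'=\nu-\theta+\eta(t)\,dt .$$
By (4), $\eta$ is a probability mixture of the $\eta_\ell$. The restriction of $\nu'$ to $[0,t]$ depends only on that of $\nu$, so $\nu'$ is adapted. Since $\int_0^t\eta_\ell\le\theta[0,t]/2$, we have $\nu'[0,t]\le\nu[0,t]$.

Fix $v$. We claim that for every $y>0$,
$$\int_0^y u\,\eta_\ell(v-u)\,du\le\frac y2+\frac12\int_{[0,y)}w\,\theta_v(dw).$$
The range $u>y-\ell$ contributes at most $y/2$, because $\eta_\ell\le1/(2\ell)$. On the remaining range, use $\eta_\ell(v-u)\le\theta_v[u,u+\ell)/(2\ell)$. Each $w\in[u,u+\ell)$ satisfies $u\le w<y$, and is counted for a set of $u$ of length at most $\ell$. This proves the claim.

Averaging over $\ell$ and over $y=Y$ gives
$$W(\nu')\le W(\nu)-\tfrac12W(\theta)+\tfrac12\mu. \tag{5}$$

*Step 3: Isolating the overlap.* Let $N$ and $b$ refer to $\nu$. Put $\Theta(x)=\theta_v[0,x]$ and $P(x)=\int_0^x\eta(v-u)\,du$. By convexity of the positive part,
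$$(1-N+\Theta-P)^+-(1-N-P)^+\le(1-N+\Theta)^+-(1-N)^+ .$$
With (2), this gives $A(\nu')\le\int_0^v(1-N-P)^+dx+\delta$. We also have, pointwise,
$$(1-N-P)^++b\le\max(1-N,b)+(b-P)^+\mathbf 1\{N<1\}.$$
Adding (5), we obtain
$$A(\nu')+W(\nu')\le M(\nu)+\mathcal E-\tfrac12W(\theta)+\tfrac92\mu, \tag{6}$$
where $\mathcal E=\int_0^v(b-P)^+\mathbf 1\{N<1\}\,dx$.

*Step 4: Paying for the overlap.* For each scale $\ell$, define
$$m_\ell=\big(\nu_v[\ell/2,\ell)-2\big)^+,\qquad z_\ell=8\mu m_\ell^2/\ell .$$
By (3), $\theta_v[\ell/2,\ell)\ge z_\ell$. Hence, by (4),
$$W(\theta)=\int\!\!\int_{[\ell/2,\ell)}u\,\theta_v(du)\,\Gamma(d\ell)\ge4\mu\int m_\ell^2\,\Gamma(d\ell). \tag{7}$$

Take $x$ with $N(x)<1$, and let $J_\ell=[\ell/2,\ell)\cap(x,\infty)$. By (4),
$$b(x)=\int\nu_v(J_\ell)\,\Gamma(d\ell)\le\int\big(2\cdot\mathbf 1\{x<\ell\}+m_\ell\big)\,\Gamma(d\ell).$$
If $m_\ell>0$, then $\nu_v(J_\ell)\ge m_\ell+1$, and (3) gives $\theta_v(J_\ell)\ge z_\ell$. Since $J_\ell\subset[u,u+\ell)$ for all $u\in[0,x]$,
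$$P(x)\ge\frac{x}{4\mu}\int\min(1,z_\ell)\,\Gamma(d\ell).$$

For $m_\ell>0$,
$$\int_0^\infty\Big(m_\ell-\frac{x\min(1,z_\ell)}{4\mu}\Big)^+dx=\frac{2\mu m_\ell^2}{\min(1,z_\ell)}\le2\mu m_\ell^2+\frac\ell4 .$$
Combining the last three displays with (4) and (7),
$$\mathcal E\le\int\Big(2\ell+\frac\ell4+2\mu m_\ell^2\Big)\Gamma(d\ell)\le\tfrac92\mu+\tfrac12W(\theta).$$
Substituting this into (6) completes the proof. ∎

## Appendix B: Proof of Corollary 1

The superlevel sets of $u\mapsto u\mathbf 1\{0\le u<y\}$ are intervals. So the sum of this function over any lattice of step $T$ differs from $y^2/(2T)$ by at most $y$. Averaging over $y=Y$ gives, for all real $a$,
$$\Big|\sum_{k\in\mathbb Z}\varphi(a+kT)-\frac{\sigma^2}{2T}\Big|\le\mu. \tag{8}$$

*Upper bound.* Let $m$ attain $\Psi$ and put $a=\sqrt{\mu T}$. Take as plan the positive points $imT-a$. For fixed $y$, the long-run average of $B_S(kT-y)$ over $k$ is
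$$(m-1)T/2+\big((a-y)\bmod T\big).$$
At $y=Y$, the last term has mean at most $a+T\Pr(Y>a)\le2\sqrt{\mu T}$. By (8), the setup terms average at most $\sigma^2/(2mT)+\mu$. Thus $L^*\le\Psi+\mu+2\sqrt{\mu T}$.

*Lower bound.* For $C>0$, define $\sigma_C$ and $\Psi_C$ using $\min(Y,C)$ in place of $Y$. Fix a realization of a plan, a value $y$, and the demands $kT-y$ with $k\le n$.

Consider a point $S_i$, $i\ge1$, that serves $m\ge1$ demands and lies at least $C$ before the last demand. Apply (8) to $\min(Y,C)$. The holding and setup costs of this point total at least
$$\frac{m(m-1)T}{2}+\frac{\sigma_C^2}{2T}-\mu\ \ge\ m(\Psi_C-\mu).$$
The point $S_0$ obeys the same bound up to a constant. The remaining demands are those before time zero and those served in the last $C$ time units, and their expected number is bounded in $n$.

Hence $L^*\ge\Psi_C-\mu$. Let $C\to\infty$, and apply Theorem 1 to both bounds. ∎

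## Appendix C: Proof of Theorem 2

Put $\psi(u)=u\Pr(Z>u)\mathbf 1\{u\ge0\}$ and
$$\kappa(t)=E\Big[\sum_k\psi(Q_k-t)\,\Big|\,\mathcal G_t\Big]=\tfrac12EZ^2\,\tilde\lambda(t).$$
We must show that $\Lambda L^*/\sqrt p\to E\sqrt{2\lambda(0)\kappa(0)}$.

Fix $C>1$ and $0<d<1/2$. Take $p$ small enough that $\varepsilon:=\varepsilon_p\le d$. Divide time into cells of length $d$, with left endpoints $t=0,d,2d,\dots$. Define
$$\psi^-(u)=\mathbf 1\{u\le C\}\inf_{[u-2d,u]}\psi,\qquad \psi^+(u)=\sup_{[u-2d,u]}\psi,$$
$$\kappa^-(t)=E\Big[\sum_k\psi^-(Q_k-t)\,\Big|\,\mathcal G_{t+d}\Big],\qquad
\kappa^+(t)=E\Big[\sum_k\psi^+(Q_k-t)\,\Big|\,\mathcal G_t\Big].$$
Also let $e(d)=\sup_{0\le s\le2d}E|\lambda(s)-\lambda(0)|$.

An integrable measurable stationary process is continuous in $L^1$, so $e(d)\to0$ as $d\to0$. The function $\psi$ is integrable and has total variation at most $2EZ$. Hence $\psi^+\to\psi$ and $\psi^-\to\psi\mathbf 1_{[0,C]}$ in $L^1(\mathbb R)$. Using also the right-continuity of the filtration, we get, in $L^1$,
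$$\kappa^+(0)\to\kappa(0),\qquad \kappa^-(0)\to\kappa_C:=E\Big[\sum_{0<Q_k\le C}\psi(Q_k)\,\Big|\,\mathcal G_0\Big].$$

*Lower bound.* Fix a plan and a horizon $H$. Keep only the demands $Q_k-\varepsilon$, which have weight $1-p$. Consider a cell $(t,t+d]$ with $t+C\le H$, and let $n$ be the number of plan points in it.

The number $n$ is determined by $\mathcal G_{t+d}$ and $\xi$, and $\varphi\ge p\psi$. So the expected setup cost of these points is at least $pE[n\kappa^-(t)]$. The expected holding cost of the demands in the cell is
$$E\int_t^{t+d}B_S(v)\lambda(v+\varepsilon)\,dv.$$

The plan points cut the cell into $n+1$ pieces. Hence, for any $\alpha\ge0$,
$$\int_t^{t+d}\min(B_S,\alpha)\,dv\ge\alpha d-(n+1)\alpha^2/2 .$$
Choose $\alpha=\sqrt p\,\min\{C,\sqrt{2\kappa^-(t)/\lambda(t)}\}$, with $\alpha=C\sqrt p$ if $\lambda(t)=0$. Then $\lambda(t)\alpha^2/2\le p\kappa^-(t)$, so the setup cost absorbs the term in $n$. Replacing $\lambda(v+\varepsilon)$ by $\lambda(t)$ against $\min(B_S,\alpha)$ costs at most $C\sqrt p\,d\,e(d)$. The total cost of the cell is therefore at least
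$$\sqrt p\,d\,\Big(E\min\big\{C\lambda(t),\sqrt{2\lambda(t)\kappa^-(t)}\big\}-Ce(d)\Big)-pE\kappa^-(t).$$

By stationarity, this bound is the same for all cells. Thus
$$\liminf_{p\to0}\frac{\Lambda L^*}{\sqrt p}\ge E\min\big\{C\lambda(0),\sqrt{2\lambda(0)\kappa^-(0)}\big\}-Ce(d).$$
Let $d\to0$. By Cauchy–Schwarz, replacing $\kappa^-(0)$ by $\kappa_C$ changes the expectation by at most $(2\Lambda E|\kappa^-(0)-\kappa_C|)^{1/2}$, which tends to zero. Then let $C\to\infty$ and use monotone convergence.

*Upper bound.* Let $a_t$ be $\sqrt{2\kappa(t)/\lambda(t)}$ clipped to $[1/C,C]$, with $a_t=C$ if $\lambda(t)=0$. In the cell $[t,t+d)$, plan the points $t+i\sqrt p\,a_t$ for $i=0,1,\dots$. This is a valid plan because $a_t$ is $\mathcal G_t$-measurable.

We have $B_S\le C\sqrt p$. Any window of length $y$ contains at most $Cy/\sqrt p+y/d+2$ plan points. Therefore
$$\sum_i\varphi(v-S_i)\le C\sigma^2/\sqrt p+\sigma^2/d+2\mu ,$$
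and $c_S=O(\sqrt p)$ uniformly. So the demands $Q_k-Z$, which have weight $p$, contribute $o(\sqrt p)$ to $L(S)$. By the same window count, the part $(1-p)u\mathbf 1\{0\le u<\varepsilon\}$ of $\varphi$ contributes $o(\sqrt p)$.

It remains to treat the demands $Q_k-\varepsilon$ with setup kernel $p\psi$. The expected holding cost in one cell is at most
$$\sqrt p\,d\,\big(E[\lambda(t)a_t]/2+Ce(d)\big).$$
The cell contains at most $d/(\sqrt p\,a_t)+1$ points, so its expected setup cost is at most $\sqrt p\,d\,E[\kappa^+(t)/a_t]+O(p)$. Letting $p\to0$ and then $d\to0$,
$$\limsup_{p\to0}\frac{\Lambda L^*}{\sqrt p}\le E\Big[\frac{\lambda(0)a_0}{2}+\frac{\kappa(0)}{a_0}\Big]\le E\sqrt{2\lambda(0)\kappa(0)}+\frac{\Lambda+E\kappa(0)}{C}.$$
Let $C\to\infty$. ∎

## Appendix D: Proof of Theorem 3

Fix a policy. Write $\|\cdot\|_2$ for the $L^2$ norm, and let $\sigma_H=\|Y/(1+Y/H)\|_2$, which increases to $\sigma$ as $H\to\infty$.

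**Lemma 3.** *For every $\omega$ and all $H,x>0$,*
$$\big|\{v\in[0,H]:E_\omega B(v)\le x\}\big|\le\gamma_H\,xH,\qquad \gamma_H=\frac{5.5}{\sigma_H}+\frac2H .$$

**Proof.** Let $G=\{v\in[2x,H]:E_\omega B(v)\le x\}$, and let $\nu$ be the mean measure of all requests. For $v\in G$, Lemma 1 gives $M(\nu)\le x$. In particular $W(\nu)\le x$ and $\int_0^{2x}(1-N)\le x$. These two inequalities read
$$\int\varphi\,d\nu_v\le x,\qquad \int(2x-u)^+\nu_v(du)\ge x\qquad(v\in G). \tag{9}$$

Apply the second one at the points $v-w\in G$. For $y>2x$,
$$\int_0^{y-2x}w\,\mathbf 1_G(v-w)\,dw
\le\frac1x\int_0^{y-2x}\!w\int_{[w,\infty)}(2x-u+w)^+\,\nu_v(du)\,dw$$
$$\le2x\int_{[0,y)}u\,\nu_v(du).$$
Put $Y'=(Y-2x)^+$. Average over $y=Y$, use the first inequality in (9), and integrate over $v\in G$:
$$E\iint_{G\times G}(v-v')\,\mathbf 1\{0<v-v'<Y'\}\,dv'\,dv\le2x^2|G| . \tag{10}$$

For $Y'>0$, cut $[0,H]$ into at most $1+H/Y'$ blocks of length at most $Y'$. A block that meets $G$ in measure $m$ contributes at least $m^3/6$ to the double integral, because $v-v'\ge|G\cap(v',v)|$. By convexity of the cube, the double integral is at least $|G|^3/\big(6(1+H/Y')^2\big)$. So (10) gives
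$$\frac{|G|}{H}\,\Big\|\frac{Y'}{1+Y'/H}\Big\|_2\le\sqrt{12}\,x .$$
The map $y\mapsto y/(1+y/H)$ is 1-Lipschitz, so the norm is at least $\sigma_H-2x$. Since $|G|\le H$, we get
$$\sigma_H|G|/H\le(\sqrt{12}+2)x\le5.5x.$$
The omitted interval $[0,2x)$ adds at most $2x$ to the measure. ∎

*The converse.* Assume $I<\infty$, since otherwise $h_{opt}\ge\mu$ suffices. Let $a(t)=E_\omega B(t-Y)$. By Proposition 1 and Assumption 1,
$$h(\pi)-\mu=\limsup_{H\to\infty}\frac1HE\int_0^H a(t)\,\frac{\lambda(t)}{\Lambda}\,dt .$$

For $s>0$, Lemma 3 gives $\int_0^He^{-sE_\omega B(v)}dv\le\gamma_HH/s$. By Jensen's inequality in $Y$,
$$\int_0^He^{-sa(t)}dt\le\mu+\gamma_HH/s ,$$
where $\mu$ accounts for the times $t<Y$.

Now use $\ell w\le\ell\ln\ell-\ell+e^w$ with $\ell=\lambda(t)/\Lambda$ and $w=I+1-sa(t)$:
$$s\,\ell\,a(t)\ge(I+2)\ell-\ell\ln\ell-e^{I+1}e^{-sa(t)} .$$
Take expectations, average over $[0,H]$, and let $H\to\infty$. This gives
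$$s\,(h(\pi)-\mu)\ge2-\frac{5.5\,e^{I+1}}{s\sigma}.$$
Choose $s=5.5e^{I+1}/\sigma$. Since $5.5e<15$, we obtain $h(\pi)\ge\mu+\sigma e^{-I}/15$. The comparison with $g_{opt}$ follows from (1).

*Tightness.* Fix $w\in(0,1]$. Let the queries be Poisson with rate $\lambda_1$ during one window of length $w$ in each period of length $1+w$, and absent otherwise. Let the phase be uniform and known to the destination. Then $I=\ln((1+w)/w)$, which takes every finite value at least $\ln2$.

Apply Theorem 2 with $Z\equiv1$. When time $r$ remains in the current window, the next window is more than one time unit away. Hence $\tilde\lambda=2\lambda_1\int_0^ru\,du=\lambda_1r^2$. So $\rho$ is the average of $r$ over the window, which is $w/2$. Thus, as $p\to0$,
$$g_{opt}/h_{opt}\to2/w\ge e^{I}.\qquad ∎$$
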